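# Summing Scores: Near-Minimax Dataset Inference for Owners Who Know Their Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset inference supports an ownership claim by scoring a few training records against a suspect model and adding up the scores. Its original analysis covers one linear learner, and particular scores have since been evaded. We ask whether a different kind of test could do much better against a thief who chooses the learning algorithm.

We study every bounded-loss learning problem with finite sets of records and models. The owner knows the data distribution, inspects the whole model, and reveals $m$ random records out of $N$. The distribution is drawn from a prior chosen in the owner's favour, and computation is unrestricted. We prove that either a sum of per-record scores catches every accurate thief, or some learner with $O(N\log N)$ records evades *all* tests on $m$ records, at an additional excess risk of $O(1/\sqrt m)$. The constants depend only on the error probabilities. With the same slack, the number of records that must be revealed is the reciprocal of the least achievable single-record membership leakage.

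When all records are revealed, the logarithm disappears. Score tests then succeed up to the sample complexity of replicable learning, within a constant factor and an accuracy slack of $1/\sqrt N$, and no test succeeds beyond it. A further dichotomy covers any statistical task on finite sets and any family of distributions, provided the owner builds the training set by secretly reweighting and resampling a corpus.

## 1 Introduction

A stolen model can be fine-tuned, distilled or retrained until its parameters bear no resemblance to the original. Maini, Yaghini and Papernot (2021) proposed to look instead for traces of the owner's training data. Their method, *dataset inference* (DI), assigns a membership score to each of a few private records and tests the average. On a linear model they showed that this average can be decisive when each score is barely better than a guess.

The thief, however, chooses how to process what was taken. If one score is evaded, the owner may try another, but might also need a test of a different form, one that examines the records jointly. *When ownership can be proved against every accurate thief, can it be proved by adding up per-record scores, and how many records does that take?*

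For one learner on one distribution, single records need not say anything about groups. Suppose that the learner outputs the sum modulo $q$ of $N\ge2$ uniform records. Any $N-1$ records are independent of the output, yet all $N$ identify it with false positive rate $1/q$.

We show that such joint effects give the owner almost no advantage against the best thief. Given an observed model, consider the distribution near the true one under which that model is least likely. If the model is much less likely there, the log-likelihood ratio of the two distributions supplies a good score. Otherwise, part of the model's probability persists throughout a neighbourhood of distributions. From these persistent parts we build a new learner that no test can detect.

Our contributions concern finite record and model sets, an owner who knows the distribution, and unrestricted computation. For fixed error probabilities, they are as follows.

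- **Score tests are nearly complete.** For every bounded-loss problem, they match arbitrary tests up to a factor $O(\log N)$ in training size and an additive $O(1/\sqrt m)$ in accuracy (Theorem 1).
- **With all records revealed, the limit of DI is replicability.** The two thresholds agree up to a constant factor and an accuracy slack of $1/\sqrt N$ (Theorem 2). Every replicability lower bound for such a problem, however it was proved, is therefore witnessed by a sum of scores.
- **A single-record quantity determines how many records are needed.** With the slack of Theorem 1, this number is the reciprocal of the minimax membership leakage (Theorem 3).
- **Restricted families of distributions are covered by resampling.** If the owner prepares the training set from a secret corpus, a dichotomy holds for any task, with no change to the set of valid models (Theorem 4).

No bound depends on the number of possible records or models. The results are existence theorems, and do not imply that a particular score, such as the prediction margin, is adequate.

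## 2 Related Work

**Dataset Inference.** Maini et al. (2024) extend score aggregation to language models. Szyller et al. (2023) exhibit false positives and evasions of the original procedure. Zhang et al. (2024) stress that a claim of data use needs a controlled false positive rate. We require such control for every fixed model.

**Tracing.** Sums of scores underlie the codes of Tardos (2008) and the attacks of Bun, Ullman and Vadhan (2014), Dwork et al. (2015), and Cai, Wang and Zhang (2023). These works handle all accurate algorithms for particular estimation problems. For fingerprinting under the marking assumption, Huang and Moulin (2012) compare decoders that examine users separately with decoders that examine them jointly. We make an analogous comparison for arbitrary learning problems. Levi and Dagan (2026) reduce reconstruction to membership inference using distributions on a sampled candidate set. Haghifam, Smith and Ullman (2025) show that knowing the distribution, as our owner does, is a substantial resource.

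**Replicability.** Replicability (Impagliazzo et al., 2022) is equivalent to near-independence of the output from the sample (Bun et al., 2023; Kalavasis et al., 2023). That it defeats DI is thus essentially known. Lower bounds have come from fingerprinting (Bun et al., 2023), isoperimetry (Hopkins et al., 2024) and data processing inequalities (Feldman, Lyu and Talwar, 2026), one problem at a time. The general conversion from differential privacy to replicability squares the sample size (Bun et al., 2023).

The closest general converse we know is that of Blanc, Pires and Pitassi (2025). They show that many preprocessed copies of an unstable algorithm together reveal most of its input, and obtain equivalences with polynomial overhead. Theorem 2 uses one released model and an additive test, and loses a constant factor.

**Techniques.** Our random weights are a variant of the Bayesian bootstrap (Rubin, 1981). Cummings et al. (2016) resample from the empirical distribution to transfer stability guarantees. Our smoothing is in the spirit of Lipschitz partitions of unity (Lee and Naor, 2005).

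## 3 Threat Model and Definition of an Ownership Scheme

Let $\mathcal X$ and $\mathcal F$ be finite sets of records and models. The victim holds $S=(x_1,\dots,x_N)\sim P^N$. An *$N$-learner* is any randomized map $A:\mathcal X^N\to\mathcal F$. This covers training on stolen data, and also the victim's training followed by extraction, distillation or fine-tuning. The thief learns about $P$ only through $S$.

The victim sees $f=A(S)$ and reveals $S_J$, where $J$ is an independent uniform $m$-subset of $[N]$.

**Definition 1 (Score Test).** A test is a map $T:\mathcal X^m\times\mathcal F\to\{0,1\}$, where $1$ flags the model as stolen. It has *level $\alpha$ for $P$* if $\Pr_{Y\sim P^m}[T(Y,f)=1]\le\alpha$ for every $f$. It is a *score test* if, for some $\varphi:\mathcal X\times\mathcal F\to\mathbb R\cup\{+\infty\}$,
$$T(y_1,\dots,y_m,f)=1\iff\sum_{j=1}^m\varphi(y_j,f)\ge1.$$

The level protects every model independent of the revealed records given $P$, including one trained on other samples from $P$.

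Fix a loss $\ell:\mathcal F\times\mathcal X\to[0,1]$ and a nonempty benchmark class $\mathcal H\subseteq\mathcal F$. Write $R_P(f)=\mathbb E_{x\sim P}\,\ell(f,x)$. For $a\ge0$, call $f$ *$a$-good for $P$* if $R_P(f)\le\min_{f'\in\mathcal H}R_P(f')+a$.

**Definition 2 (Ownership Scheme).** An $(N,m,a,\alpha,\beta)$-*scheme* is a finitely supported distribution over pairs $(P,T)$, with $T$ of level $\alpha$ for $P$, such that every $N$-learner satisfies
$$\Pr[f\text{ is }a\text{-good for }P\text{ and }T(S_J,f)=0]\le\beta.$$
It is a *score scheme* if all its tests are score tests.

As with a fingerprinting code, the thief knows the scheme but not the pair drawn. A prior on $P$ is necessary, since a thief who knew $P$ could ignore the data.

**Definition 3 (Laundering).** An $M$-learner $B$ is *$(k,\rho)$-laundered* if, for every distribution $D$ and every set $I$ of $k$ positions,
$$\mathbb E\,d_{\rm TV}\big(B(S),B(S^I)\big)\le\rho.$$
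Here $S\sim D^M$, the sample $S^I$ has the positions in $I$ redrawn from $D$, and the distance is between output laws.

Since $B(S^I)$ is independent of $S_I$, every level-$\alpha$ test on $k$ records flags such a learner with probability at most $\alpha+\rho$.

## 4 Theoretical Results

**Setup.** Throughout, $1\le m\le N$ and $\alpha,\beta,\rho\in(0,1/10]$. The letters $C$ and $c$ denote positive absolute constants, which may differ between occurrences. The Hellinger distance is $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$.

### 4.1 Score Tests v/s Arbitrary Tests

**Theorem 1 (Completeness of Score Tests).** *Let $M$ be a positive integer with*
$$M\ge CN\left(\frac1{\rho\sqrt{\alpha\beta}}+\frac{\log(M/\beta)}{\beta\rho^2}\right),\tag{1}$$
*and let $\eta=C\sqrt{\log(1/\rho)/m}$. At least one of the following holds.*

1. *There is an $(N,m,a,\alpha,\beta)$-score scheme.*
2. *There is an $(m,\rho)$-laundered $M$-learner that, on every distribution, is $(a+\eta)$-good with probability at least $1-2\rho$.*

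*If $\ell$ is the binary classification loss and $\mathcal F$ has VC dimension $d_{\rm VC}\ge1$, one may instead take $\eta=C\sqrt{d_{\rm VC}/N}$.*

The second alternative excludes every $(M,m,a+\eta,\alpha',\beta')$-scheme with $\alpha'+\beta'<1-3\rho$. Thus even a weak scheme with arbitrary tests yields a score scheme with the prescribed errors, revealing the same number of records. The proof is in Appendix A.5.

### 4.2 Dataset Inference v/s Replicability

A learner is *$\rho$-replicable* if, on every distribution, two runs with independent samples and shared coins agree with probability at least $1-\rho$. Let $n_{\rm rep}(a)$ be the least sample size of a $0.1$-replicable learner that is $a$-good with probability at least $0.9$ on every distribution.

**Theorem 2 (Threshold for DI).** *Let $M\ge CN/(\alpha\beta\rho^2)$. If there is no $(N,N,a,\alpha,\beta)$-score scheme, then some $\rho$-replicable $M$-learner is $(a+N^{-1/2})$-good with probability at least $1-\rho$ on every distribution. Moreover:*

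1. *If $N<c\,\alpha\beta\,n_{\rm rep}(a+N^{-1/2})$, an $(N,N,a,\alpha,\beta)$-score scheme exists.*
2. *If $N\ge n_{\rm rep}(a)$, no $(N,N,a,\alpha,\beta)$-scheme exists.*

For $N\ge1/a^2$, the slack at most doubles $a$. The proof is in Appendix A.6.

### 4.3 Dataset Inference v/s Membership Inference

For an $N$-learner $A$ and an independent uniform index $i\in[N]$, define
$$\operatorname{leak}(A)=\sup_P\,d_H^2\big(\operatorname{law}(x_i,f),\;P\otimes\operatorname{law}(f)\big).$$
This measures membership inference by an attacker who sees the model and one candidate record, and no other training record. Let $\Lambda(N,a)$ be the infimum of $\operatorname{leak}(A)$ over $N$-learners that are $a$-good with probability at least $0.9$ on every distribution. If there is no such learner, let $\Lambda(N,a)=\infty$.

**Theorem 3 (Number of Revealed Records).** *Let $\alpha=\beta=0.01$, $M=\lceil CN\log(2N)\rceil$ and $\eta=C/\sqrt m$.*

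1. *If $m\,\Lambda(M,a+\eta)\ge1$, an $(N,m,a,\alpha,\beta)$-score scheme exists.*
2. *If $m\,\Lambda(N,a)<1$, no $(M,m,a+\eta,\alpha,\beta)$-scheme exists.*

The first part turns average leakage into 99% confidence against all thieves at once. The second says that a problem in which single records can be hidden also allows groups to be hidden. The proof is in Appendix A.7.

**Example.** For the linear learner of Maini et al. (2021), with $N$ records and $D$ noise coordinates, the margin of one record has squared signal-to-noise ratio about $D/N$. Averaging therefore needs about $N/D$ records when $D\le N$. Theorem 3 shows that, up to its slack, this reciprocal relation holds when the problem is arbitrary and both the thief and the test are optimal.

### 4.4 Arbitrary Tasks

A *task* is a nonempty family $\mathfrak D$ of distributions on $\mathcal X$, with a set of valid models for each $D\in\mathfrak D$. The victim collects a corpus of $M$ independent records from $D$ and gives them the random weights of Appendix A.3. Let $P_\xi$ be the weighted empirical distribution. The training set is $S\sim P_\xi^N$, and the corpus and weights stay secret.

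An $N$-learner is *$\gamma$-accurate* if, for every $D\in\mathfrak D$, its output on this $S$ is invalid for $D$ with probability at most $\gamma$. A *scoring rule* measurably assigns to each $P$ a level-$\alpha$ score test for $P$. The victim applies the test assigned to $P_\xi$.

**Theorem 4 (Prepared Datasets).** *Let $M$ satisfy (1), and let $\gamma\ge0$. For every task, at least one of the following holds.*

1. *Some finitely supported distribution over pairs $(D,\text{scoring rule})$, with $D\in\mathfrak D$, flags every $\gamma$-accurate $N$-learner with probability at least $1-\beta$, using $m$ records.*
2. *Some $(m,\rho)$-laundered learner, given $M\lceil8\log(1/\rho)/\beta\rceil$ independent records from any $D\in\mathfrak D$, is invalid with probability at most $\rho+4\gamma/\beta$.*

No record is altered, and the prior stays within the given family. The proof is in Appendix A.8.

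## 5 Scoring and Laundering

All four theorems come from one construction. Fix a learner $A$, and let $p_f(P)$ be the probability that it outputs $f$ on a sample from $P^N$.

### 5.1 Score Generation

Let $Q_f$ minimize $p_f$ over a small ball around $P$, of Hellinger radius about $\sqrt{\alpha m}/N$. The score of $x$ is approximately
$$\frac Nm\log\frac{P(x)}{Q_f(x)}.$$
The small radius controls false positives. By a change of measure, the probability of outputting $f$ unflagged is essentially at most $e\,p_f(Q_f)$. Hence, if $A$ evades score tests, these minima have substantial total mass. The score depends on $A$, and the minimax theorem removes this dependence.

### 5.2 Laundering

We interpolate the minima by functions $h_f(P)^2\le p_f(P)$ that vary slowly at *every* distribution. The new learner weights its records at random and outputs $f$ with probability proportional to $h_f(P_\xi)^2$.

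Redrawing $m$ records can move $P_\xi$ far outside the small ball, so the triangle inequality is too weak here. Instead, we slide one weight to zero, at which point that record's identity no longer matters. A gradient bound controls the sum of the squared effects of these deletions, and the Efron–Stein inequality then controls the effect of redrawing a group.

## 6 Discussion and Conclusion

For an informed owner facing the best thief, there is little to gain by replacing a sum of scores with a more general test. The work lies in finding the scores.

Maini et al. (2021) closed by hypothesizing that differential privacy need not obstruct DI. Theorem 2 locates the range in which this holds in our model, with all records revealed. Below the replicability threshold, up to the theorem's slack, one score scheme catches every accurate learner, private or not. Private learning can be possible with about the square root of that many records (Bun et al., 2023).

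We do not know whether the logarithm or the accuracy slack in Theorem 1 is necessary. Our results also do not cover efficient or label-only tests, owners who only estimate $P$, or owners who choose which records to reveal after seeing the model.

# Appendix

## A Proofs

### A.1 Preliminaries

We use the following standard facts.

- **Hellinger distance.** It does not increase under processing, $d_{\rm TV}\le d_H$, and $d_H^2(P^N,Q^N)\le Nd_H^2(P,Q)$.
- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). If $Y$ is a function of independent variables and $Y_i$ is any function of all but the $i$th, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.
- **Hoeffding (1963).** An average of $k$ variables in $[-1,1]$, independent or sampled without replacement, differs from its mean by more than $t$ with probability at most $2e^{-kt^2/2}$.
- **Maclaurin.** For $t_1,\dots,t_N\ge0$ and a uniform $m$-subset $J$, we have $\mathbb E\prod_{j\in J}t_j\le(\frac1N\sum_jt_j)^m$.
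- **Correlated sampling** (Holenstein, 2007). All laws on a finite set can be sampled from shared coins so that any two disagree with probability at most twice their total variation distance.

**Lemma 1 (Minimax).** *Let $\mathcal K$ be a compact convex set of $N$-learners, and let $V(A,s)$ be affine in $A$ for each $s$ in a nonempty set of strategies. Either some finite mixture of strategies has value at most $\beta$ against every $A\in\mathcal K$, or some $A\in\mathcal K$ has $V(A,s)\ge\beta$ for all $s$.*

*Proof.* Assume that $\mathcal K$ is nonempty, as otherwise the first alternative is trivial. If the second alternative fails, the open sets $\{A:V(A,s)<\beta\}$ cover $\mathcal K$. Take a finite subcover, and apply the minimax theorem to $\mathcal K$ and the mixtures of those strategies. ∎

**Parameters.** Fix $M\ge\max(N,4)$, and set
$$\sigma=\frac{\sqrt{\alpha m}}{10N},\qquad r=\frac m{12N},\qquad u=\frac\beta{4M^3}.$$
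Let $d$ be one of two metrics on the distributions on $\mathcal X$. The *mixed metric*, available for all $m\le N$, is
$$d(P,Q)=\max\left\{\frac{d_H(P,Q)}\sigma,\ \frac1r\max_x\left|\log\frac{P(x)+u}{Q(x)+u}\right|\right\}.$$
The *plain metric*, used only when $m=N$, is $d=d_H/\sigma$.

Let $G(P)$ be the set of $a$-good models for $P$. In A.8 only, we take $G(P)=\mathcal F$ instead. For an $N$-learner $A$, define
$$p_f(P)=\Pr_{S\sim P^N}[A(S)=f],\qquad \underline p_f(P)=\min_{Q:\,d(P,Q)\le1}p_f(Q),\qquad Z(P)=\sum_{f\in G(P)}\underline p_f(P).$$
The minimum exists by compactness.

### A.2 Construction of the Score Test

**Lemma 2.** *With either metric, if $|\operatorname{supp}P|\le M$, some level-$\alpha$ score test for $P$ satisfies*
$$\Pr[f\in G(P),\ T(S_J,f)=0]\le eZ(P)+\beta/4.$$

*Proof.* For each $f$, let $Q_f$ attain $\underline p_f(P)$.

**Case 1: the plain metric.** Set $\varphi(x,f)=\log(P(x)/Q_f(x))$ on the support of $P$, and $0$ elsewhere. A sample from the support is flagged exactly when $P^N(S)\ge eQ_f^N(S)$. For such a sample,
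$$P^N(S)\le(1-e^{-1/2})^{-2}\Big(\sqrt{P^N(S)}-\sqrt{Q_f^N(S)}\Big)^2.$$
The level is therefore at most $7N\sigma^2\le\alpha$. Summing over unflagged samples gives $\Pr[A(S)=f,\,T=0]\le e\,p_f(Q_f)$. Now sum over $f\in G(P)$.

**Case 2: the mixed metric.** Call $x$ *heavy* if $P(x)>u$, and *light* otherwise. Call $S$ heavy if all its records are heavy. The light records have total $P$-mass $\kappa\le Mu$, so
$$\Pr[S\text{ is not heavy}]\le N\kappa\le\beta/(4M).\tag{2}$$

Fix $f$. Let $g(x)=1-Q_f(x)/P(x)$ on heavy records and $g(x)=0$ on light ones, and let $\psi_f=-\log(1-g)$. For heavy $x$,
$$|Q_f(x)-P(x)|\le(e^r-1)(P(x)+u)\le3rP(x).$$
Hence $|g|\le3r\le1/4$, and
$$\mathbb E_Pg^2=\sum_{x\text{ heavy}}\big(\sqrt P-\sqrt{Q_f}\big)^2\big(1+\sqrt{Q_f/P}\big)^2\le4.5\,\sigma^2.$$
Since $Q_f\le2P+2(\sqrt{Q_f}-\sqrt P)^2$, we also have $\mathbb E_Pg=Q_f(\text{light})-\kappa\le\kappa+2\sigma^2$.

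For $|t|\le1/2$ we have $-\log(1-t)\le t+t^2$ and $|\log(1-t)|\le|t|/(1-|t|)$. It follows that
$$|\psi_f|\le4r,\qquad\mathbb E_P\psi_f^2\le8\sigma^2,\qquad N\,\mathbb E_P\psi_f\le N\kappa+7N\sigma^2\le0.04.\tag{3}$$
Put $y_f=(N/m)\psi_f$, so that $|y_f|\le1/3$. Our score is
$$\varphi(x,f)=-\log(1-y_f(x)).$$

*Level.* By (3), $m\,\mathbb E_Py_f\le0.04$ and $m\,\mathbb E_Py_f^2\le0.08\alpha$. A sum of $m$ independent scores therefore has mean at most $0.05$ and variance at most $(3/2)^2\cdot0.08\alpha=0.18\alpha$. By Chebyshev's inequality, it reaches $1$ with probability at most $\alpha$.

*Power.* Fix $S$ and $f$. If $T=0$, then $\prod_{j\in J}(1-y_f(x_j))>1/e$. The inequalities of Markov and Maclaurin give
$$\Pr_J[T=0]\le e\Big(1-\frac1N\sum_{j=1}^Ny_f(x_j)\Big)^m\le e\cdot e^{-Y},\qquad Y=\sum_{j=1}^N\psi_f(x_j).$$
For heavy $S$ we have $P^N(S)e^{-Y}=Q_f^N(S)$. Consequently,
$$\mathbb E\big[e^{-Y}\,\mathbf 1\{f\in G(P),\ S\text{ heavy}\}\big]\le\sum_{f\in G(P)}p_f(Q_f)=Z(P).\tag{4}$$
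Together with (2), this proves the lemma. ∎

### A.3 Smoothing and Random Weights

**Smoothing.** Define
$$h_f(P)=\sup_{Q:\,f\in G(Q)}\sqrt{\underline p_f(Q)}\,\big(1-d(P,Q)\big)_+,$$
with an empty supremum equal to $0$, and write $h=(h_f)_{f\in\mathcal F}$. Only distributions $Q$ with $d(P,Q)<1$ contribute, and these satisfy $\underline p_f(Q)\le p_f(P)$. This observation, the choice $Q=P$, and the triangle inequality give
$$h_f(P)^2\le p_f(P),\qquad Z(P)\le\|h(P)\|_2^2\le1,\tag{5}$$
$$h_f(P)-h_f(P')\le\sqrt{p_f(P)}\;d(P,P').\tag{6}$$

**Weights.** Let $L=\log(1/u)$ and $s(t)=\log(1+e^t)$. For $\theta\in[0,1]$, put
$$v(\theta)=\frac{s(L(2\theta-1))-s(-L)}L,\qquad\omega(\theta)=v(\theta)^2.$$
Then $v(0)=0$ and $v(1)=1$. From $0<s'\le\min(1,s)$ and $s(-L)\le u$, we obtain
$$0<v'\le2,\qquad0\le\omega'\le4,\qquad\omega'\le4(L\omega+u).\tag{7}$$
In particular $v(\theta)\ge2\theta-1$, so $\int_0^1\omega\ge1/6$.

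Given records $x_1,\dots,x_M$, draw independent uniform $\theta_i\in[0,1]$. Write $\xi_i=(x_i,\theta_i)$ and
$$\Omega=\sum_i\omega(\theta_i),\qquad P_\xi=\frac1\Omega\sum_i\omega(\theta_i)\,\delta_{x_i}.$$
Let $P_{\xi,-i}$ be the same distribution with $\theta_i$ set to zero. It does not depend on $\xi_i$. Both distributions are defined almost surely. Let $E_i$ be the event $\sum_{j\ne i}\omega(\theta_j)\ge M/16$. This sum of $[0,1]$-valued terms has mean at least $M/8$, so the one-sided Hoeffding inequality gives
$$\Pr[E_i^c]\le e^{-M/128}.\tag{8}$$

Set $K_2=8/(\sigma\sqrt M)$. Set $K_\infty=(4L+64)/r$ for the mixed metric, and $K_\infty=0$ for the plain one. Let $K=K_2^2+K_\infty$.

**Lemma 3 (Total Effect of Deletions).** *For every fixed $x_1,\dots,x_M$,*
$$\sum_{i=1}^M\mathbb E_\theta\Big[\mathbf 1_{E_i}\,\|h(P_\xi)-h(P_{\xi,-i})\|_2^2\Big]\le4K.$$

*Proof.* **Step 1: the speed of $P_\xi$.** Move $\theta$ with velocity $\zeta\in\mathbb R^M$ from an interior point where $\Omega\ge M/16$.

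The square root of the weighted distribution on indices is $\mathbf v/\|\mathbf v\|_2$, where $\mathbf v=(v(\theta_i))_i$. Its speed is at most $2\|\zeta\|_2/\sqrt\Omega\le8\|\zeta\|_2/\sqrt M$. Merging equal records cannot increase Hellinger distance, so this also bounds the Hellinger speed of $P_\xi$. Next, by (7),
$$|\dot P_\xi(x)|\le\frac{\|\zeta\|_\infty}\Omega\Big(\sum_{i:\,x_i=x}\omega'(\theta_i)+P_\xi(x)\sum_i\omega'(\theta_i)\Big)\le(4L+64)\,(P_\xi(x)+u)\,\|\zeta\|_\infty.$$
The speed in the metric $d$ is thus at most $\max(K_2\|\zeta\|_2,K_\infty\|\zeta\|_\infty)$.

**Step 2: the gradient.** Regard $h_f$ and $p_f$ as functions of $\theta$. By (6), $h_f$ is locally Lipschitz where $\Omega>0$, and hence differentiable almost everywhere. At a point of differentiability with $\Omega\ge M/16$, applying (6) in the directions $\pm\zeta$ gives
$$|\nabla h_f\cdot\zeta|\le\sqrt{p_f}\,\max(K_2\|\zeta\|_2,K_\infty\|\zeta\|_\infty).$$
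We may therefore write $\nabla h_f=\sqrt{p_f}\,b$, taking $b=0$ if $p_f=0$.

Let $\zeta_i$ be $b_i$ clipped to $[-1,1]$, and let $W=\sum_i\min(b_i^2,|b_i|)$. Then $b\cdot\zeta=W$, $\|\zeta\|_2^2\le W$ and $\|\zeta\|_\infty\le1$. Hence $W\le\max(K_2\sqrt W,K_\infty)$, which implies
$$\sum_i\min(b_i^2,|b_i|)\le K.\tag{9}$$

**Step 3: one coordinate.** Fix $i$, and fix the other coordinates so that $E_i$ holds. Then $\Omega\ge M/16$ for all $\theta_i\in[0,1]$. For almost every such choice, Step 2 applies at almost every $\theta_i$.

On this segment, let $w=h_f-\min h_f$ and $o=\max w$. By (5), $0\le w\le\min(o,\sqrt{p_f})$. With all integrals over $\theta_i\in[0,1]$,
$$\begin{aligned}o^2&\le\int|(w^2)'|=2\int w\sqrt{p_f}\,|b_i|\\&\le2o\int\sqrt{p_f}\,|b_i|\,\mathbf 1_{|b_i|\le1}+2\int p_f|b_i|\,\mathbf 1_{|b_i|>1}\\&\le\frac{o^2}2+2\int p_f\min(b_i^2,|b_i|).\end{aligned}$$
The last line uses $2ot\le o^2/2+2t^2$ and Cauchy–Schwarz. The endpoint $\theta_i=0$ corresponds to $P_{\xi,-i}$, so
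$$\big(h_f(P_\xi)-h_f(P_{\xi,-i})\big)^2\le o^2\le4\int p_f\min(b_i^2,|b_i|).$$
Integrate over $E_i$, and enlarge the domain on the right to $\{\Omega\ge M/16\}$. Sum over $i$ using (9), and then over $f$ using $\sum_fp_f=1$. ∎

### A.4 The Laundered Learner

**Lemma 4.** *Suppose that $Z(P)\ge z>0$ whenever $|\operatorname{supp}P|\le M$. Put*
$$\lambda=\frac{4K}{zM}+2e^{-M/128}.$$
*There is an $M$-learner $B$ such that, for all $1\le k\le M$ and $\tau\in(0,1)$:*

1. *$B$ is $(k,\sqrt{2k\lambda})$-laundered, and $\operatorname{leak}(B)\le2\lambda$.*
2. *On every distribution, its output is $\big(a+2\sigma+48\sqrt{2\log(7/\tau)/k}\big)$-good with probability at least $1-\tau-\sqrt{2k\lambda}$.*

*Proof.* Let $U(\xi)=h(P_\xi)/\|h(P_\xi)\|_2$. The learner $B$ draws the weights and outputs $f$ with probability $U_f(\xi)^2$. Let its records be independent draws from $D$.

**Stability.** Define $U^{-i}$ in the same way from $P_{\xi,-i}$. Normalization is $z^{-1/2}$-Lipschitz on vectors of norm at least $\sqrt z$. Also, two nonnegative unit vectors have squared distance at most $2$. Lemma 3, (5), (8) and symmetry therefore give
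$$\mathbb E\|U-U^{-i}\|_2^2\le\lambda.$$

Let $\xi^I$ be $\xi$ with the $k$ pairs in $I$ redrawn. Apply Efron–Stein to each coordinate of $U$, conditionally on the pairs outside $I$. This gives
$$\mathbb E\|U(\xi)-U(\xi^I)\|_2^2\le2k\lambda.\tag{10}$$
Draw $f$ from $U(\xi)^2$ and $f'$ from $U(\xi^I)^2$. The left side of (10) is the squared Hellinger distance between the laws of $(\xi,\xi^I,f)$ and $(\xi,\xi^I,f')$. Discarding the weights and using $d_{\rm TV}\le d_H$ proves the laundering bound. For $I=\{i\}$, the pair $(x_i,f')$ has law $D\otimes\operatorname{law}(f)$. With symmetry, this proves the leakage bound.

**Accuracy.** An output $f$ has $h_f(P_\xi)>0$, so it is $a$-good for some $Q$ with $d_{\rm TV}(P_\xi,Q)\le\sigma$. It is thus $(a+2\sigma)$-good for $P_\xi$.

Let $t=\sqrt{2\log(7/\tau)/k}$. We may assume $t<1/48$, since otherwise every model is good enough. Put
$$e_i(f)=\omega(\theta_i)\big(\ell(f,x_i)-R_D(f)\big)\in[-1,1].$$
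Write $\bar e(f)$ and $\bar e_I(f)$ for its averages over $[M]$ and over an independent uniform $k$-subset $I$. Then $R_{P_\xi}(f)-R_D(f)=(M/\Omega)\,\bar e(f)$. Let $f^*$ minimize $R_D$ over $\mathcal H$. We have four bounds.

- $|\bar e(f)-\bar e_I(f)|\le t$ except with probability $2\tau/7$, by sampling without replacement.
- $|\bar e_I(f)|\le t$ except with probability $2\tau/7+\sqrt{2k\lambda}$. Indeed, (10) lets us replace $f$ by $f'$, which is independent of $\xi_I$ given $I$.
- $|\bar e(f^*)|\le t$ except with probability $2\tau/7$.
- $\Omega\ge M/16$ except with probability $e^{-M/128}\le e^{-kt^2/2}=\tau/7$.

When all four hold,
$$R_D(f)\le R_{P_\xi}(f)+32t\le R_{P_\xi}(f^*)+a+2\sigma+32t\le R_D(f^*)+a+2\sigma+48t.\qquad∎$$

### A.5 Completeness of Score Tests (Theorem 1)

Suppose that no score scheme exists. Apply Lemma 1 to all $N$-learners. The strategies are the pairs $(P,T)$ with $T$ a level-$\alpha$ score test for $P$, and $V$ is the probability in Definition 2. We obtain one learner $A$ with $V\ge\beta$ against every pair. With either metric, Lemma 2 gives
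$$Z(P)\ge\frac{3\beta}{4e}\ge\frac\beta4\qquad\text{whenever }|\operatorname{supp}P|\le M.\tag{11}$$

Use Lemma 4 with the mixed metric, $z=\beta/4$, $k=m$ and $\tau=\rho$. Since $K_2^2=6400N^2/(\alpha mM)$ and $K_\infty\le CN\log(M/\beta)/m$,
$$2m\lambda\le C\left(\frac{N^2}{\alpha\beta M^2}+\frac{N\log(M/\beta)}{\beta M}+\frac1M\right)\le\rho^2,\tag{12}$$
provided the constant in (1) is large enough. As $2\sigma\le1/\sqrt N\le1/\sqrt m$, the second alternative follows.

For a VC class, condition on the weights, which lie in $[0,1]$. By symmetrization and contraction, $\mathbb E\sup_f|\bar e(f)|$ is at most a constant times the Rademacher complexity of the loss class, which is $O(\sqrt{d_{\rm VC}/M})$ (Boucheron et al., 2013, Chapters 11 and 13). The bounded differences inequality then gives
$$\sup_f|\bar e(f)|\le C\sqrt{(d_{\rm VC}+\log(1/\rho))/M}\le C\sqrt{d_{\rm VC}/N}$$
with probability at least $1-\rho$. Also, $\Omega\ge M/16$ with probability at least $1-\rho$. Using these two events in the last display of Lemma 4 gives the stated $\eta$. ∎

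### A.6 Threshold for DI (Theorem 2)

Let $m=N$, and suppose that no score scheme exists. Use (11) and Lemma 4 with the plain metric, $k=M$ and $\tau=\rho/2$. Now $K=6400N/(\alpha M)$, so
$$2M\lambda\le C\left(\frac N{\alpha\beta M}+\frac1M\right)\le\frac{\rho^2}4.$$
Thus $\mathbb E\,d_{\rm TV}(B(S),B(S'))\le\rho/2$ for independent samples $S,S'$. Correlated sampling makes $B$ $\rho$-replicable without changing its output law. Its failure probability is at most $\rho$. If the constant in the bound on $M$ is large enough, its accuracy slack is
$$2\sigma+48\sqrt{2\log(14/\rho)/M}\le N^{-1/2}.$$

Part 1 is the contrapositive with $\rho=0.1$. For part 2, run a replicable learner on the first $n_{\rm rep}(a)$ records. With probability at least $0.9$, its output equals that of a run on an independent sample. Any level-$\alpha$ test therefore flags it with probability at most $\alpha+0.1$. It is good and unflagged with probability at least $0.7>\beta$. ∎

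### A.7 Number of Revealed Records (Theorem 3)

Use the mixed metric and $\rho=1/20$. The stated $M$ satisfies (1) when its constant is large enough.

**Part 1.** If no score scheme exists, the learner of A.5 is $(a+\eta)$-good with probability at least $0.9$. By Lemma 4 and (12), its leakage is at most $2\lambda<1/m$. Hence $m\Lambda(M,a+\eta)<1$.

**Part 2.** Take an $N$-learner $A$ that is $a$-good with probability at least $0.9$ on every distribution and has $\operatorname{leak}(A)\le1/m$. Fix $P$ with $|\operatorname{supp}P|\le M$. We show that $Z(P)\ge1/3$.

Use $\psi_f$ and $Y$ from Lemma 2, but reset $\psi_f=0$ for $f\notin G(P)$. Both (3) and (4) still hold. Let $\mu=\operatorname{law}(x_i,f)$ for a uniform index $i$, and let $\pi=P\otimes\operatorname{law}(f)$. We have the identity
$$\mu-\pi=(\sqrt\mu-\sqrt\pi)^2+2\sqrt\pi\,(\sqrt\mu-\sqrt\pi).$$
Together with (3), Cauchy–Schwarz and $d_H^2(\mu,\pi)\le1/m$, it gives
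$$\mathbb EY=N\,\mathbb E_\mu\psi_f(x)\le0.04+\frac{4rN}m+2N\sqrt{\frac{8\sigma^2}m}=0.04+\frac13+2\sqrt{0.08\alpha}\le0.5.$$

Let $E$ be the event that $f\in G(P)$ and $S$ is heavy. By (2), $\Pr[E]\ge0.8$. Moreover $|Y|\le m/3$, and $Y=0$ when $f\notin G(P)$. Hence
$$\mathbb E[Y\mathbf 1_E]\le0.5+\frac m3\cdot\frac\beta{4M}\le0.6.$$
By (4) and Jensen's inequality,
$$Z(P)\ge\Pr[E]\,e^{-\mathbb E[Y\mid E]}\ge0.8\,e^{-0.75}>\frac13.$$

In particular (11) holds, so Lemma 4 and (12) apply. The resulting $M$-learner is $(m,1/20)$-laundered and $(a+\eta)$-good with probability at least $0.9$. Against any level-$\alpha$ test on $m$ records, it is good and unflagged with probability at least $0.84>\beta$. ∎

### A.8 Prepared Datasets (Theorem 4)

Use the mixed metric and $G(P)=\mathcal F$. The $\gamma$-accurate learners form a compact convex set. Suppose that the first alternative fails. Lemma 1 then gives a $\gamma$-accurate $A$ that is unflagged with probability at least $\beta$, for every $D\in\mathfrak D$ and every scoring rule.

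Consider the rule that assigns to $P$ the level-$\alpha$ score test most likely to flag $A$, with ties broken in a fixed order. It is measurable, because there are finitely many tests and the relevant probabilities are polynomials in $P$. Lemma 2 and (5) give
$$\mathbb E\|h(P_\xi)\|_2^2\ge\beta/4\qquad\text{for every }D\in\mathfrak D.$$

Split the new learner's sample into $n=\lceil8\log(1/\rho)/\beta\rceil$ blocks of size $M$. Independently in each block, draw weights, propose $f$ with probability $h_f(P_\xi)^2/2$, and otherwise abstain. Output the first proposal, or a fixed model if all blocks abstain.

**Validity.** A block makes a proposal with probability at least $\beta/8$. Since $h_f^2\le p_f$, it makes an invalid proposal with probability at most $\gamma/2$. The blocks are independent and identically distributed, so the output is invalid with probability at most
$$(1-\beta/8)^n+\frac{\gamma/2}{\beta/8}\le\rho+\frac{4\gamma}\beta.$$

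**Laundering.** The square root of one block's output law is the unit vector
$$\Big(h/\sqrt2,\ \sqrt{1-\|h\|_2^2/2}\Big).$$
This is a $1$-Lipschitz function of $h$ on the unit ball. The square root of the joint law of all blocks is the tensor product of these vectors. Deleting one record changes one factor, and moves the product by the same Euclidean distance.

By Lemma 3 and (8), each deletion therefore has expected squared effect at most $4K/M+2e^{-M/128}$, under any data distribution. This is no larger than the $\lambda$ in (12). Efron–Stein, as in (10), shows that the tuple of block outputs is $(m,\rho)$-laundered. The final output is a function of that tuple, so it is also $(m,\rho)$-laundered. ∎
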